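# Convergence rates for the penalization of control gradient constraints along nontrapping fields

Claude

*Autonomous unpublished manuscript*

Elliptic optimal control problems whose control $u\in H^1(\Omega)$ has to satisfy $\vec{\mathbf b}\cdot\nabla u=\mathbf g$ may fail to possess Lagrange multipliers. Deng, Mehlitz, and Prüfert therefore penalized this constraint and proved weak convergence of a subsequence as the penalty parameter $\gamma$ tends to infinity. Here, convergence rates are derived without assuming a multiplier or a source condition. Let $\Omega\subset\mathbb R^d$ be any bounded Lipschitz domain, let $\vec{\mathbf b}$ be a $C^2$-field all of whose integral curves leave $\overline\Omega$, and let $\mathbf g\in H^2(\Omega)$, with $\mathbf g\in W^{2,4}(\Omega)$ if $d=2$. Then the $H^1$-errors of control and state are $O(\gamma^{-\theta})$ and $O(\gamma^{-2\theta})$ for some $\theta>0$. For $d=2$, one can always take $\theta=1/4$, and this value is attained on an annulus. For $d\ge3$, no positive order is valid for all Lipschitz domains, even if $\vec{\mathbf b}$ is constant. If integral curves are trapped, there may be no algebraic rate at all.

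**Keywords:** Control gradient constraints, Convergence rates, Lipschitz domains, Optimal control, Penalty method

**MSC:** 35B25, 35F05, 49K20, 49N60

## 1 Introduction

Choosing controls from $H^1(\Omega)$ makes it possible to prescribe one of their directional derivatives. The resulting problem class was introduced in Deng et al. [2018]. As observed there, the operator $u\mapsto\vec{\mathbf b}\cdot\nabla u$ need not have closed range in $L^2(\Omega)$, so the Karush-Kuhn-Tucker (KKT) conditions may fail at the minimizer. The remedy proposed there is a quadratic penalty with parameter $\gamma$. By [Deng et al., 2018, Theorem 6.2], a subsequence of the penalized controls converges to the optimal control weakly in $H^1(\Omega)$ and strongly in $L^2(\Omega)$, and the states converge in $H^1(\Omega)$. No order of convergence is given.

Standard Hilbert space arguments yield strong convergence of the whole family. They also yield rates if a multiplier exists or a source condition holds, see Engl et al. [1996], but these are hypotheses on the unknown solution. Rates under hypotheses on the data are known for the closely related anisotropic singular perturbation problems in special geometries. Product domains are treated in Chipot and Guesmia [2009] and Maltese and Ogabi [2023]. The order $1/2$ is obtained in [Lozinski et al., 2015, Theorem 5] for open field lines in a setting with a square integrable multiplier. Fields which are fibered by invariant tori are studied in Drivas et al. [2022]. For a constant field, rescaling leads to a Neumann problem on a thin domain. In that context, convergence without a rate is known for general domains, see Prizzi and Rybakowski [2001], and error bounds are available for thin neighborhoods of graphs, see e.g. Cherednichenko et al. [2022]. No rate seems to be known for general Lipschitz domains, even if the field is constant.

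In this paper, such rates are proved for all nontrapping $C^2$-fields and sufficiently regular $\mathbf g$. The integral curves may touch the boundary in an arbitrary way. For $d=2$, the penalized solution $(y_\gamma,u_\gamma)$ and the optimal solution $(\bar y,\bar u)$ satisfy
$$\|u_\gamma-\bar u\|_{H^1(\Omega)}\le C\gamma^{-1/4},\qquad \|y_\gamma-\bar y\|_{H^1(\Omega)}\le C\gamma^{-1/2},$$
and both orders are optimal. For $d\ge3$, analogous estimates hold with a positive, nonexplicit order depending on $\Omega$ and $\vec{\mathbf b}$. The dependence on $\Omega$ cannot be removed.

The proofs rest on an interpolation inequality which replaces the missing multiplier. It follows from a stable approximation by functions which are constant along $\vec{\mathbf b}$, together with regularity results for $\bar u$. Several ideas are borrowed. The link between nontrapping and solvability is classical, see Duistermaat and Hörmander [1972]. Translations in the directions of a cone are used as in Savaré [1998]. The regularity proof in arbitrary dimension is a version of the perturbation argument of Šneĭberg [1974], see also Auscher et al. [2017]. In the plane, the key fact is that exit times from Lipschitz domains have bounded variation. Related BV-estimates for kinetic equations in smooth domains can be found in Guo et al. [2014].

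Section 2 contains the model and the assumptions, and Section 3 collects preliminaries. The constraint is analyzed in Section 4. Regularity and optimality conditions follow in Section 5. The main result is proved in Section 6, and its sharpness is the subject of Section 7.

## 2 Problem statement

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$, i.e. $\Omega$ is locally the epigraph of a Lipschitz function. The problem of interest is
$$\begin{aligned}J(y,u):=\tfrac12\|y-\mathbf y_{\mathrm d}\|_{L^2(\Omega)}^2+\tfrac\lambda2\|u\|^2_{H^1(\Omega)}&\to\min_{y,u}\\ -\nabla\cdot(\mathbf C\nabla y)+\mathbf ay&=u&&\text{on }\Omega\\ \vec{\mathbf n}\cdot(\mathbf C\nabla y)+\mathbf dy&=0&&\text{on }\Gamma\\ \vec{\mathbf b}\cdot\nabla u&=\mathbf g&&\text{on }\Omega,\end{aligned}\tag{P}$$
where $y,u\in H^1(\Omega)$ and the state equation is understood weakly. For $\gamma\ge1$, the penalized problem reads
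$$J(y,u)+\tfrac\gamma2\|\vec{\mathbf b}\cdot\nabla u-\mathbf g\|_{L^2(\Omega)}^2\to\min_{y,u}\quad\text{subject to the state equation.}\tag{P$_\gamma$}$$

The first assumption is in force throughout.

**Assumption 2.1.** *The matrix $\mathbf C\in L^\infty(\Omega;\mathbb R^{d\times d})$ is symmetric and uniformly elliptic. The functions $\mathbf a\in L^\infty(\Omega)$ and $\mathbf d\in L^\infty(\Gamma)$ are nonnegative and not both zero. Moreover, $\lambda>0$, $\mathbf y_{\mathrm d},\mathbf g\in L^2(\Omega)$, and $\vec{\mathbf b}\in L^\infty(\Omega;\mathbb R^d)$.*

The second one is used in Sections 4 to 6. Set $q:=4$ if $d=2$ and $q:=2$ otherwise.

**Assumption 2.2.** *It holds $\mathbf g\in W^{2,q}(\Omega)$, and $\vec{\mathbf b}$ is the restriction of a compactly supported $C^2$-field on $\mathbb R^d$. Its flow $X_t$ is nontrapping: for every $x\in\overline\Omega$, there is $t>0$ with $X_t(x)\notin\overline\Omega$.*

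The nontrapping condition holds if $\vec{\mathbf b}\cdot\nabla\psi>0$ on $\overline\Omega$ for some $\psi\in C^1(\mathbb R^d)$, in particular if $\vec{\mathbf b}$ is a nonzero constant on $\overline\Omega$. By the Poincaré-Bendixson theorem, it also holds if $\Omega\subset\mathbb R^2$ is simply connected and $\vec{\mathbf b}$ has no zero in $\overline\Omega$.

By strong convexity, (P$_\gamma$) has a unique solution $(y_\gamma,u_\gamma)$, whose objective value is denoted by $J_\gamma$. If (P) is feasible, it has a unique solution $(\bar y,\bar u)$ with value $\bar J$. Assumption 2.2 implies feasibility, see Lemma 4.1.

## 3 Notation and preliminary results

### 3.1 Basic notation

The norm of $H^\sigma(\Omega)$, $0\le\sigma\le2$, is denoted by $\|\cdot\|_\sigma$, and that of $H^1(\Omega)^\star$ by $\|\cdot\|_\star$. The inner products of $L^2(\Omega)$ and $H^1(\Omega)$ are $(\cdot,\cdot)_0$ and $(\cdot,\cdot)_1$. The open ball of radius $\delta$ around the origin is $\mathbb B_\delta$, and $(a_1,a_2)^\perp:=(-a_2,a_1)$. The generic constants $C,c>0$ do not depend on $\gamma$, on the small parameters $h$ and $\varepsilon$, or on test functions.

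Set $\mathrm Av:=\vec{\mathbf b}\cdot\nabla v$. If $\vec{\mathbf b}$ is of class $C^2$, this is defined as a distribution for all $v\in L^2(\Omega)$. The associated kernels are
$$\mathcal K^\sigma:=\{v\in H^\sigma(\Omega)\mid \mathrm Av=0\}.$$
The solution operator $\mathrm S$ of the state equation is bounded from $H^1(\Omega)^\star$ to $H^1(\Omega)$. On $L^2(\Omega)$, it is self-adjoint and injective, so its range is dense.

### 3.2 Function spaces

The following facts on bounded Lipschitz domains are used.

**(F1)** There is an extension operator $\mathrm E$ which is bounded from $W^{m,p}(\Omega)$ to $W^{m,p}(\mathbb R^d)$ for all integers $m\ge0$ and all $p\in[1,\infty]$, see [Stein, 1970, Chapter VI]. Consequently, $H^\sigma(\Omega)$ is the real interpolation space $(L^2(\Omega),H^2(\Omega))_{\sigma/2,2}$ for $0<\sigma<2$, and $\mathrm E$ is bounded on these spaces, see Bergh and Löfström [1976].

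**(F2)** For $0\le\sigma<1/2$, extension by zero is bounded from $H^\sigma(\Omega)$ to $H^\sigma(\mathbb R^d)$, see [Grisvard, 1985, Section 1.4.4]. Pairing the zero extension of $\nabla u$ with $\nabla\mathrm Ev$ gives
$$|(u,v)_1|\le C\|u\|_{1+\sigma}\|v\|_{1-\sigma}\qquad\text{for }u\in H^{1+\sigma}(\Omega),\ v\in H^1(\Omega).\tag{1}$$

**(F3)** Every $F\in L^4(\Omega)$ with mean zero equals $\nabla\cdot G$ for some $G\in W^{1,4}_0(\Omega;\mathbb R^d)$ with $\|G\|_{W^{1,4}}\le C\|F\|_{L^4}$, see [Galdi, 2011, Theorem III.3.1].

**(F4)** For $d=2$, the orthogonal complement of $\nabla H^1(\Omega)$ in $L^2(\Omega;\mathbb R^2)$ consists of the fields $(\nabla\psi)^\perp$ where $\psi\in H^1(\Omega)$ is constant on each component of $\Gamma$, see [Girault and Raviart, 1986, Sections I.2 and I.3].

### 3.3 The error equation

Let (P) be feasible. Define $e_\gamma:=u_\gamma-\bar u$ as well as
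$$\mathfrak a(u,v):=\lambda(u,v)_1+(\mathrm Su,\mathrm Sv)_0,\qquad |||v|||_\gamma^2:=\mathfrak a(v,v)+\gamma\|\mathrm Av\|_0^2.$$
With the adjoint state $p:=\mathrm S(\bar y-\mathbf y_{\mathrm d})$, the residual of $\bar u$ is
$$\bar r(v):=(\mathrm S\mathbf y_{\mathrm d},v)_0-\mathfrak a(\bar u,v)=-\lambda(\bar u,v)_1-(p,v)_0.\tag{2}$$
A feasible control is optimal if and only if its residual vanishes on $\mathcal K^1$. The KKT conditions of Deng et al. [2018] demand more, namely $\bar r=\mathrm A^\star\varphi$ for some $\varphi\in L^2(\Omega)$.

The optimality condition of (P$_\gamma$) and $\mathrm A\bar u=\mathbf g$ yield
$$\mathfrak a(e_\gamma,v)+\gamma(\mathrm Ae_\gamma,\mathrm Av)_0=\bar r(v)\qquad\text{for all }v\in H^1(\Omega).\tag{3}$$
Testing (3) and expanding the penalized objective around its minimizer, one obtains
$$|||e_\gamma|||_\gamma^2=\bar r(e_\gamma)=2(\bar J-J_\gamma),\qquad \mathfrak a(e_\gamma,v)=0\quad\text{for }v\in\mathcal K^1.\tag{4}$$

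The next statement is classical and does not need Assumption 2.2.

**Proposition 3.1.** *If (P) is feasible, then $|||e_\gamma|||_\gamma\to0$ as $\gamma\to\infty$. If the KKT conditions hold, then $|||e_\gamma|||_\gamma\le C\gamma^{-1/2}$.*

*Proof.* By (4), every $\varphi\in L^2(\Omega)$ satisfies $|||e_\gamma|||_\gamma\le\lambda^{-1/2}\|\bar r-\mathrm A^\star\varphi\|_\star+\gamma^{-1/2}\|\varphi\|_0$. Since $\bar r$ vanishes on $\mathcal K^1$, it lies in the closure of the range of $\mathrm A^\star$. Both claims follow. □

## 4 Gradient constraints along nontrapping fields

First, the constraint is solved without loss of derivatives.

**Lemma 4.1.** *There is a linear operator $\mathrm R$, bounded on $L^2(\Omega)$, $H^1(\Omega)$, $H^2(\Omega)$, and $W^{2,q}(\Omega)$, such that $\mathrm{AR}z=z$ for all $z\in L^2(\Omega)$.*

*Proof.* By compactness, $\overline\Omega$ is covered by finitely many balls $U_j$ with $X_{t_j}(U_j)\cap\overline\Omega=\emptyset$ for some $t_j>0$. Choose $\chi_j\in C_0^\infty(U_j)$ with $\sum_j\chi_j=1$ on $\overline\Omega$, and set
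$$\mathrm Rz:=\sum_j\int_0^{t_j}(\chi_j\mathrm Ez)\circ X_{-t}\,\mathrm dt.\tag{5}$$
The maps $X_t$ are $C^2$-diffeomorphisms with uniform bounds for bounded $t$, so $\mathrm R$ is bounded as claimed. The derivative of the $j$-th summand along the flow is $\chi_j\mathrm Ez-(\chi_j\mathrm Ez)\circ X_{-t_j}$, and the last term vanishes on $\Omega$. □

**Lemma 4.2.** *Let $\vec{\mathbf c}$ be a $C^k$-field on $\mathbb R^d$, $k\in\{1,2\}$, and let $x_0\in\overline\Omega$ satisfy $\vec{\mathbf c}(x_0)\ne0$. Then there are $\delta>0$, an open ball $Z\subset\mathbb B_1$, and a $C^k$-diffeomorphism $\Phi$ defined near $\overline{\mathbb B}_{3\delta}$ such that $\Phi(0)=x_0$, $\partial_1\Phi=\vec{\mathbf c}\circ\Phi$, and $D:=\mathbb B_{3\delta}\cap\Phi^{-1}(\Omega)$ satisfies*
$$\xi+h\nu\in D\qquad\text{for all }\xi\in D\cap\mathbb B_{2\delta},\ \nu\in Z,\ h\in[0,\delta].\tag{6}$$

*Proof.* Let $\Phi$ be a flow box chart at $x_0$. If $x_0\in\Omega$, then $D=\mathbb B_{3\delta}$ for small $\delta$. Otherwise, after a rotation, $\Omega$ is given near $x_0$ by $x_d>\psi(x')$, where $\psi$ has Lipschitz constant $L$. The function $x_d-\psi(x')$ increases along curves whose velocity lies in the open cone $\{a\mid a_d>L|a'|\}$. As $\Phi'$ is continuous and invertible, $Z$ and $\delta$ can be chosen such that $\Phi'(\xi)\nu$ lies in this cone for all $\xi\in\mathbb B_{3\delta}$ and $\nu\in Z$. This gives (6). □

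The following lemma is the substitute for a closed range of $\mathrm A$.

**Lemma 4.3.** *(i) There is $h_0>0$ such that for all $h\in(0,h_0]$ and $v\in H^1(\Omega)$, some $w\in\mathcal K^1$ satisfies*
$$\|v-w\|_0+h\|v-w\|_1\le C\big(h\|v\|_1+\|\mathrm Av\|_0\big).$$
*(ii) The space $\mathcal K^2$ is dense in $\mathcal K^0$, and $(\mathcal K^0,\mathcal K^2)_{\sigma/2,2}=\mathcal K^\sigma$ holds with equivalent norms for $0<\sigma<2$.*

*Proof.* Apply Lemma 4.2 to $\vec{\mathbf b}$. Cover $\overline\Omega$ by finitely many sets $\Phi_j(\mathbb B_{\delta_j})$, let $\{\chi_j\}$ be a subordinate smooth partition of unity, and put $h_0:=\min\{1,\min_j\delta_j\}$. Choose $\kappa_j\in C_0^\infty(Z_j)$ with integral one and vanishing first moments. No sign condition is imposed on $\kappa_j$. On $\Omega_j:=\Omega\cap\Phi_j(\mathbb B_{2\delta_j})$, define
$$(\mathrm M_{j,h}v)(\Phi_j(\xi)):=\int_{Z_j}\kappa_j(\nu)\,v(\Phi_j(\xi+h\nu))\,\mathrm d\nu.$$
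By (6), this is well defined and commutes with weak derivatives with respect to $\xi$. In particular, it commutes with $\mathrm A$.

Let $0\le n\le m\le2$ be integers. Putting $m-n$ derivatives on the kernel gives $\|\mathrm M_{j,h}v\|_{H^m(\Omega_j)}\le Ch^{n-m}\|v\|_n$. Taylor's formula on the segments in (6) gives $\|\mathrm M_{j,h}v-v\|_{L^2(\Omega_j)}\le Ch^n\|v\|_n$. Set
$$\mathrm M_hv:=\sum_j\chi_j\mathrm M_{j,h}v,\qquad \mathrm N_hv:=\sum_j(\mathrm A\chi_j)\mathrm M_{j,h}v.$$
The functions $\mathrm A\chi_j$ are of class $C^2$ and sum to zero on $\Omega$. Hence,
$$\|\mathrm M_hv\|_m+\|\mathrm N_hv\|_m\le Ch^{n-m}\|v\|_n,\qquad\|\mathrm M_hv-v\|_0+\|\mathrm N_hv\|_0\le Ch^n\|v\|_n.\tag{7}$$
If $v,\mathrm Av\in L^2(\Omega)$, then $\mathrm{AM}_hv=\mathrm M_h\mathrm Av+\mathrm N_hv$, so
$$w:=\mathrm M_hv-\mathrm R(\mathrm M_h\mathrm Av+\mathrm N_hv)$$
belongs to $\mathcal K^2$. Statement (i) follows from Lemma 4.1 and (7), applied to $v$ with $n=1$ and to $\mathrm Av$ with $n=0$.

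For $v\in\mathcal K^0$, one has $w=(\mathrm M_h-\mathrm{RN}_h)v$. Let $v=v_0+v_2$ be any decomposition with $v_0\in L^2(\Omega)$ and $v_2\in H^2(\Omega)$. Applying (7) to both summands yields
$$\|v-w\|_0+h^2\|w\|_2\le C\big(\|v_0\|_0+h^2\|v_2\|_2\big).$$
Thus, Peetre's $K$-functionals of $v$ for the couples $(\mathcal K^0,\mathcal K^2)$ and $(L^2(\Omega),H^2(\Omega))$ are equivalent on $(0,h_0^2]$. Both are bounded by $\|v\|_0$, and the second one tends to zero at the origin. Together with (F1), this proves (ii). □

The last lemma of this section is needed for $d=2$ only.

**Lemma 4.4.** *Let $\vec{\mathbf c}$ be a compactly supported $C^1$-field with nontrapping flow $Y_t$. Then the exit times $t_\pm(x):=\inf\{t\ge0\mid Y_{\pm t}(x)\notin\Omega\}$ are bounded and belong to $BV(\mathbb R^d)$. In particular,*
$$\int_{\mathbb R^d}|t_\pm(x+\eta)-t_\pm(x)|\,\mathrm dx\le C|\eta|\qquad\text{for all }\eta\in\mathbb R^d.$$

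*Proof.* By compactness, there is $T>0$ such that no trajectory stays in $\overline\Omega$ during a time interval of length $T$. Hence, $t_\pm\le T$, and $-\vec{\mathbf c}$ is nontrapping as well. It thus suffices to treat $t_+$. This function is lower semicontinuous and vanishes outside $\Omega$.

Cover $\overline\Omega$ by finitely many sets $\Phi_j(\mathbb B_{\delta_j})$ from Lemma 4.2. Put $\delta:=\min_j\delta_j$ and $\tau:=\min\{t_+,\delta\}$. For $\xi\in\mathbb B_{\delta_j}$,
$$\tau(\Phi_j(\xi))=\min\big\{\delta,\ \inf\{t\ge0\mid\xi+te_1\notin D_j\}\big\}.$$
By (6), this function is nondecreasing in every direction $\nu\in Z_j$. Its distributional derivatives in these directions are therefore nonnegative Radon measures. As $Z_j$ spans $\mathbb R^d$, it belongs to $BV_{\mathrm{loc}}(\mathbb B_{\delta_j})$. This class is invariant under $C^1$-diffeomorphisms, so $\tau\in BV(\mathbb R^d)$.

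Choose a Lipschitz function $\psi$ on $[0,\delta]$ with $\psi(t)\ge t$ everywhere, $\psi(t)=t$ for $t\le\delta/2$, and $\psi(\delta)\ge T$. Then
$$t_+(x)=\min_{i=0,\dots,\lfloor 2T/\delta\rfloor}\Big(\tfrac{i\delta}2+\psi\big(\tau(Y_{i\delta/2}(x))\big)\Big).$$
Indeed, if $\tau_i:=\tau(Y_{i\delta/2}(x))<\delta$, the trajectory is outside $\Omega$ at time $i\delta/2+\tau_i$. If $\tau_i=\delta$, the $i$-th term is at least $T$. So every term is at least $t_+(x)$, and equality holds for $i=\lfloor2t_+(x)/\delta\rfloor$.

Lipschitz functions of $BV_{\mathrm{loc}}$-functions and finite minima of such functions belong to $BV_{\mathrm{loc}}$. Since $t_+$ has compact support, the claim follows. □

## 5 Regularity and optimality conditions

For use in a duality argument, a slightly more general problem is studied. Fix $f\in H^1(\Omega)$ and $u_0\in W^{2,q}(\Omega)$. Let $u\in u_0+\mathcal K^1$ be the unique function for which
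$$r(v):=(f,v)_0-\mathfrak a(u,v)\tag{8}$$
vanishes on $\mathcal K^1$. The choice $f=\mathrm S\mathbf y_{\mathrm d}$, $u_0=\mathrm R\mathbf g$ gives $u=\bar u$ and $r=\bar r$.

In the next two propositions, the data are normalized by $\|f\|_1+\|u_0\|_{W^{2,q}}\le1$. Then $\|u\|_1\le C$, and $F:=\lambda^{-1}(f-\mathrm S^2u)$ satisfies
$$\|F\|_1\le C,\qquad r(v)=\lambda\big((F,v)_0-(u,v)_1\big).\tag{9}$$

**Proposition 5.1.** *There is $s\in(0,1/8]$, depending only on $\Omega$ and $\vec{\mathbf b}$, such that $\|u\|_{1+s}\le C$.*

*Proof.* The embedding $\mathcal K^2\hookrightarrow\mathcal K^0$ is compact and dense. Hence, $\mathcal K^0$ has an orthonormal basis $\{\phi_n\}$ which is an orthogonal basis of $\mathcal K^2$. Define $\Lambda\phi_n:=\|\phi_n\|_2^{1/2}\phi_n$. By Lemma 4.3(ii) and interpolation of weighted $\ell^2$-spaces, $\|\Lambda^\sigma v\|_0$ is an equivalent norm on $\mathcal K^\sigma$ for $0\le\sigma\le2$. Let $V_N$ be the span of $\phi_1,\dots,\phi_N$. All constants below are independent of $N$.

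For $v\in V_N$, consider $\Psi(z):=(\Lambda^{-z}v,\Lambda^zv)_1$, where the inner product is extended bilinearly to complex functions. The function $\Psi$ is entire and bounded on vertical strips. By (1) with $\sigma=1/4$, it satisfies $|\Psi(z)|\le C\|v\|_1^2$ for $\operatorname{Re}z=\pm1/4$. The three lines theorem and Cauchy's estimate give $|\Psi'|\le C\|v\|_1^2$ on $[0,1/8]$.

Since $\Psi(0)=\|v\|_1^2$, there is $s\in(0,1/8]$, depending only on $\Omega$ and $\vec{\mathbf b}$, with $\Psi(s)\ge\frac12\|v\|_1^2$. Substituting $v=\Lambda^sw$ shows
$$(w,\Lambda^{2s}w)_1\ge c\|w\|_{1+s}^2\qquad\text{for all }w\in V_N.$$
Let $w_N$ be the $H^1$-orthogonal projection of $u-u_0$ onto $V_N$. By (9) and (1), every $v\in V_N$ satisfies
$$|(w_N,v)_1|=|(F,v)_0-(u_0,v)_1|\le C\|v\|_{1-s}.$$
The choice $v=\Lambda^{2s}w_N$ yields $\|w_N\|_{1+s}\le C$. As $w_N\to u-u_0$ in $H^1(\Omega)$, the claim follows by weak compactness. □

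In the plane, half a derivative is gained on every Lipschitz domain.

**Proposition 5.2.** *Let $d=2$, and let $W$ be the extension of $\nabla u$ by zero. Then $\|W\|_{L^\infty}\le C$ and*
$$\|W(\cdot+\eta)-W\|_{L^2(\mathbb R^2)}\le C|\eta|^{1/2}\qquad\text{for all }\eta\in\mathbb R^2.\tag{10}$$

*Proof.* *Step 1: a divergence-free field.* Let $\mu\in C^1(\mathbb R^2)$ be given by (5) with $\mathrm Ez$ replaced by $\nabla\cdot\vec{\mathbf b}$. Then $\vec{\mathbf c}:=e^{-\mu}\vec{\mathbf b}$ is a compactly supported $C^1$-field with $\nabla\cdot\vec{\mathbf c}=0$ in $\Omega$. It has the same oriented orbits as $\vec{\mathbf b}$, so Lemma 4.4 applies to its flow $Y_t$. For $x\in\Omega$, define
$$(\Pi z)(x):=\frac1{t_+(x)+t_-(x)}\int_{-t_-(x)}^{t_+(x)}z(Y_t(x))\,\mathrm dt.$$
Let $\mathcal O:=\{(x,t)\mid x\in\Omega,\ -t_-(x)<t<t_+(x)\}$. By Liouville's theorem, $(x,t)\mapsto(Y_t(x),-t)$ is a measure preserving involution of $\mathcal O$, and it leaves $t_++t_-$ unchanged. Therefore, $\Pi$ is symmetric on $L^2(\Omega)$, and it is a contraction by the Cauchy-Schwarz inequality.

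Flow box coordinates show that $k\in L^2(\Omega)$ belongs to $\mathcal K^0$ if and only if $k(Y_t(x))=k(x)$ a.e. on $\mathcal O$. Thus, $\Pi$ is the orthogonal projection onto $\mathcal K^0$, and $\Pi(kz)=k\,\Pi z$ holds for $k\in\mathcal K^0$ and bounded $z$.

The flow is Lipschitz continuous in $(t,x)$ for bounded times. Transforming the integral to $(0,1)$ therefore gives, for $z\in C^{0,1/2}(\overline\Omega)$ and $x,x'\in\Omega$,
$$|\Pi z(x)-\Pi z(x')|^2\le C\|z\|_{C^{0,1/2}}^2\,\varrho(x,x'),\tag{11}$$
where
$$\varrho(x,x'):=|x-x'|+|t_+(x)-t_+(x')|+|t_-(x)-t_-(x')|.$$

*Step 2: a formula for $\nabla u$.* Since $1\in\mathcal K^1$, the function $F-u$ has mean zero by (9). It is bounded in $H^1(\Omega)\hookrightarrow L^4(\Omega)$. By (F3), $F-u=\nabla\cdot G$ holds with $G\in W_0^{1,4}(\Omega;\mathbb R^2)$ and $\|G\|_{W^{1,4}}\le C$. Then $\nabla u+G$ is orthogonal to $\nabla\mathcal K^1$.

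For $k\in L^2(\Omega)$, one has $\operatorname{curl}(k\vec{\mathbf c}^\perp)=\nabla\cdot(k\vec{\mathbf c})=e^{-\mu}\mathrm Ak$. Hence,
$$\mathcal G:=\{k\vec{\mathbf c}^\perp\mid k\in\mathcal K^0\}$$
is the space of curl-free $L^2$-fields which are pointwise perpendicular to $\vec{\mathbf b}$. For each of the finitely many components of $\Gamma$, fix $\psi_i\in C^\infty(\mathbb R^2)$ which equals one near this component and zero near the others. Curl-free fields are orthogonal to $(\nabla\psi)^\perp$ for all $\psi\in H_0^1(\Omega)$. So (F4) shows that $\nabla\mathcal K^1$ is the common kernel in $\mathcal G$ of the functionals $((\nabla\psi_i)^\perp,\cdot)_0$.

Consequently, the restriction of $(\nabla u+G,\cdot)_0$ to $\mathcal G$ is a linear combination of these functionals. Using a fixed maximal linearly independent subfamily, the coefficients $\beta_i$ can be chosen with $|\beta_i|\le C$. The field
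$$\widetilde G:=\nabla u_0+G-\sum_i\beta_i(\nabla\psi_i)^\perp$$
is bounded in $W^{1,4}(\Omega)\hookrightarrow C^{0,1/2}(\overline\Omega)$. Write $\nabla(u-u_0)=k\vec{\mathbf c}^\perp$ with $k\in\mathcal K^0$. Then $k\vec{\mathbf c}^\perp+\widetilde G$ is orthogonal to $\mathcal G$, i.e. $\Pi(k|\vec{\mathbf c}|^2+\widetilde G\cdot\vec{\mathbf c}^\perp)=0$. This gives
$$\nabla u=\nabla u_0-\frac{\Pi(\widetilde G\cdot\vec{\mathbf c}^\perp)}{\Pi(|\vec{\mathbf c}|^2)}\,\vec{\mathbf c}^\perp.\tag{12}$$

*Step 3: conclusion.* The denominator in (12) is bounded away from zero. Thus, $|\nabla u|\le C$, and (11) yields $|\nabla u(x)-\nabla u(x')|^2\le C\varrho(x,x')$. By Lemma 4.4, the integral of $|W(x+\eta)-W(x)|^2$ over $\Omega\cap(\Omega-\eta)$ is at most $C|\eta|$. The set on which exactly one of $x$ and $x+\eta$ lies in $\Omega$ has measure at most $C|\eta|$, since $\Omega$ has finite perimeter. This proves (10). □

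From now on, let $s:=1/2$ if $d=2$, and let $s$ be the number from Proposition 5.1 otherwise.

**Theorem 5.3.** *Under Assumptions 2.1 and 2.2, the functional (8) satisfies*
$$|r(v)|\le C\big(\|f\|_1+\|u_0\|_{W^{2,q}}\big)\,\|v\|_1^{1-s}\,\|\mathrm Av\|_0^s\qquad\text{for all }v\in H^1(\Omega).$$

*Proof.* By linearity, the data may be normalized as above. First, it is shown that
$$|r(v)|\le C\|v\|_1^{1-s}\|v\|_0^s.\tag{13}$$
For $d\ge3$, Proposition 5.1, (1), and (9) give $|r(v)|\le C\|v\|_{1-s}$, which implies (13).

For $d=2$, let $W_h$ be a standard mollification of $W$ at scale $h$. By (10), $\|W-W_h\|_{L^2}\le Ch^{1/2}$ and $\|\nabla W_h\|_{L^2}\le Ch^{-1/2}$. Hence,
$$|(\nabla u,\nabla v)_0|=\Big|\int_{\mathbb R^2}(W-W_h)\cdot\nabla\mathrm Ev-(\nabla\cdot W_h)\,\mathrm Ev\,\mathrm dx\Big|\le C\big(h^{1/2}\|v\|_1+h^{-1/2}\|v\|_0\big).$$
The choice $h=\|v\|_0/\|v\|_1$ and (9) yield (13).

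If $\mathrm Av=0$, then $r(v)=0$. Otherwise, put $h:=h_0\|\mathrm Av\|_0/(\|\vec{\mathbf b}\|_{L^\infty}\|v\|_1)\le h_0$. Lemma 4.3(i) provides $w\in\mathcal K^1$ with $\|v-w\|_0\le C\|\mathrm Av\|_0$ and $\|v-w\|_1\le C\|v\|_1$. As $r(v)=r(v-w)$, the claim follows from (13). □

For $r=\bar r$, the same inequality with $s=1$ would be equivalent to the KKT conditions. A weaker multiplier is always available. This provides a counterpart of [Deng et al., 2018, Theorem 5.1], which concerns the constraint $\partial_{x_1}u=0$ on product domains.

**Corollary 5.4.** *Under Assumptions 2.1 and 2.2, a feasible point $(\bar y,\bar u)$ with adjoint state $p$ solves (P) if and only if there is $\varphi\in H^1(\Omega)^\star$ with*
$$\lambda(\bar u,v)_1+(p,v)_0+\langle\varphi,\mathrm Av\rangle=0\qquad\text{for all }v\in H^1(\Omega)\text{ with }\mathrm Av\in H^1(\Omega).$$
*The multiplier can be chosen such that $|\langle\varphi,z\rangle|\le C\|z\|_1^{1-s}\|z\|_0^s$.*

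*Proof.* Testing with $v\in\mathcal K^1$ shows sufficiency. For necessity, take $\varphi:=\bar r\circ\mathrm R$ and note that $v-\mathrm{RA}v\in\mathcal K^1$. The bound is Theorem 5.3 applied to $\mathrm Rz$. □

## 6 The order of the penalization technique

The main result can now be stated.

**Theorem 6.1.** *Let $\Omega\subset\mathbb R^d$, $d\ge 2$, be a bounded Lipschitz domain, and let Assumptions 2.1 and 2.2 hold. Then there are $\theta>0$, depending only on $\Omega$ and $\vec{\mathbf b}$, and $C>0$ such that for all $\gamma\ge1$,*
$$\begin{aligned}\|u_\gamma-\bar u\|_{H^1(\Omega)}&\le C\gamma^{-\theta},&\qquad\|\vec{\mathbf b}\cdot\nabla u_\gamma-\mathbf g\|_{L^2(\Omega)}&\le C\gamma^{-1/2-\theta},\\ \|y_\gamma-\bar y\|_{H^1(\Omega)}&\le C\gamma^{-2\theta},&0\le\bar J-J_\gamma&\le C\gamma^{-2\theta}.\end{aligned}$$
*For $d=2$, these estimates hold with $\theta=1/4$.*

*Proof.* Put $\theta:=s/2$. Since $\|v\|_1\le\lambda^{-1/2}|||v|||_\gamma$ and $\|\mathrm Av\|_0\le\gamma^{-1/2}|||v|||_\gamma$, Theorem 5.3 gives
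$$|r(v)|\le C\big(\|f\|_1+\|u_0\|_{W^{2,q}}\big)\gamma^{-\theta}|||v|||_\gamma.\tag{14}$$
Taking $r=\bar r$ and $v=e_\gamma$, one obtains $|||e_\gamma|||_\gamma\le C\gamma^{-\theta}$ from (4). This proves the estimates for the control, the constraint, and the optimal value.

Next, let $f\in H^1(\Omega)$ be arbitrary, and let $u\in\mathcal K^1$ and $r$ be given by (8) with $u_0=0$. By (4), $\mathfrak a(u,e_\gamma)=0$. Hence, (14) yields
$$|(f,e_\gamma)_0|=|r(e_\gamma)|\le C\gamma^{-2\theta}\|f\|_1.$$
This means $\|e_\gamma\|_\star\le C\gamma^{-2\theta}$. Since $y_\gamma-\bar y=\mathrm Se_\gamma$, the estimate for the state follows. □

## 7 Sharpness of the estimates

In this section, $\mathbf g=0$ is fixed. Two observations are used repeatedly.

First, the optimal control is determined by the adjoint state through
$$\bar u\in\mathcal K^1,\qquad\lambda(\bar u,v)_1+(p,v)_0=0\quad\text{for all }v\in\mathcal K^1.\tag{15}$$
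The map $\mathbf y_{\mathrm d}\mapsto p$ is linear and continuous on $L^2(\Omega)$. Its range is dense: any $p=\mathrm Sz$ with $z\in L^2(\Omega)$ is attained by solving (15) and setting $\mathbf y_{\mathrm d}:=\mathrm S\bar u-z$. Thus, if $j$ is a nonzero continuous linear functional on $L^2(\Omega)$, then $j(p)\ne0$ holds for all $\mathbf y_{\mathrm d}$ outside a closed hyperplane. By density, such targets include polynomials.

Second, for $\vec{\mathbf b}=e_1$ and $v\in C_0^\infty(\Omega)$, integration by parts in (3) gives
$$|\bar r(v)|\le C\|e_\gamma\|_1\big(\|v\|_1+\gamma\|\partial_1^2v\|_\star\big).\tag{16}$$

### 7.1 The planar case

**Theorem 7.1.** *Let $\Omega=\{x\in\mathbb R^2\mid1<|x|<2\}$, $\vec{\mathbf b}=e_1$, and $\mathbf g=0$. For every $\mathbf y_{\mathrm d}$ outside a closed hyperplane of $L^2(\Omega)$, there is $c>0$ such that for large $\gamma$,*
$$\|e_\gamma\|_1\ge c\gamma^{-1/4},\quad\|\mathrm Au_\gamma\|_0\ge c\gamma^{-3/4},\quad\|y_\gamma-\bar y\|_0\ge c\gamma^{-1/2},\quad\bar J-J_\gamma\ge c\gamma^{-1/2}.$$

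*Proof.* Let $p\in L^2(\Omega)$, and let $\bar u$ solve (15). Consider the component of $\Omega\cap\{x_2=t\}$ which meets $\{x_1>0\}$. Let $\ell(t)$ be its length, $U(t)$ the value of $\bar u$ on it, and $P(t)$ the integral of $p$ over it. Test (15) with $\psi(x_2)$ for $\psi\in C_0^\infty(1,2)$, and with $1_{\{x_1>0\}}\psi(x_2)$ for $\psi\in C_0^\infty(-1,1)$. This gives
$$-(\ell U')'+\ell U=-P/\lambda\qquad\text{on }(-1,1)\text{ and on }(1,2).$$
The function $\ell$ has positive one-sided limits at $1$. Hence, the jump $j(p):=U'(1+)-U'(1-)$ exists and is a continuous linear functional of $p$.

To see that $j\ne0$, take $p=-\operatorname{sign}(x_1)1_{\{|x_2|<1\}}$. Then $\bar u$ is odd in $x_1$ and even in $x_2$. So $U=0$ for $|t|>1$, and $U(\pm1)=0$ because $\bar u\in H^1(\Omega)$. On $(-1,1)$, one has $-(\ell U')'+\ell U=\ell/\lambda$, and $U\le1/\lambda$ by the maximum principle. Therefore,
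$$(\ell U')(1-)=\int_0^1\ell\,(U-1/\lambda)\,\mathrm dt<0,$$
while $U'(1+)=0$.

Now, let $\mathbf y_{\mathrm d}$ be such that $j(p)\ne0$. Choose $V\in C_0^\infty(1,3/2)$ with $\int V=1$, and $\eta\in C_0^\infty(-1,1)$ with $\eta'(0)=1$. For small $\varepsilon:=\gamma^{-1/2}$, the function
$$v(x):=V(x_1)\,\eta'\big((x_2-1)/\varepsilon\big)$$
belongs to $C_0^\infty(\Omega)$. By (2),
$$\bar r(v)=-\lambda\int_{-1}^1U'(1+\varepsilon t)\,\eta''(t)\,\mathrm dt+O(\varepsilon^{1/2})\to\lambda j(p)\qquad\text{as }\varepsilon\to0.$$
Moreover, $\|v\|_1\le C\varepsilon^{-1/2}$. From $\partial_1^2v=\partial_2\big(\varepsilon V''(x_1)\eta((x_2-1)/\varepsilon)\big)$, one obtains $\|\partial_1^2v\|_\star\le C\varepsilon^{3/2}$. Thus, (16) gives $\|e_\gamma\|_1\ge c\varepsilon^{1/2}$.

Since $\bar u\in\mathcal K^1$, (2) and (4) show
$$\lambda\|e_\gamma\|_1^2\le2(\bar J-J_\gamma)=\bar r(e_\gamma)=(\mathbf y_{\mathrm d},y_\gamma-\bar y)_0.$$
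This yields the last two bounds. The second one follows from $\bar r(e_\gamma)\le C\|e_\gamma\|_1^{1/2}\|\mathrm Au_\gamma\|_0^{1/2}$, see Theorem 5.3. □

By Proposition 3.1, the KKT conditions fail for all these targets.

### 7.2 Higher dimensions

For $\omega\ge7$, set $Q:=\{(x_1,\vartheta)\mid0<x_1<1,\ 0<\vartheta-\omega x_1<\pi\}$ and
$$\Omega_\omega:=\{(x_1,\rho\cos\vartheta,\rho\sin\vartheta)\mid(x_1,\vartheta)\in Q,\ 0<\rho<1\}\times(0,1)^{d-3}.$$
This twisted half cylinder is the image of a bounded convex domain under a smooth diffeomorphism of $\mathbb R^d$. It is a Lipschitz domain, since this class is invariant under $C^1$-diffeomorphisms, see Hofmann et al. [2007].

**Theorem 7.2.** *Let $d\ge3$, $\omega\ge7$, $\Omega=\Omega_\omega$, $\vec{\mathbf b}=e_1$, and $\mathbf g=0$. For every $\mathbf y_{\mathrm d}$ outside a closed hyperplane of $L^2(\Omega)$, there is $c>0$ such that $\|e_\gamma\|_1\ge c\gamma^{-\sqrt3/\omega}$ for large $\gamma$.*

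*Proof.* Let $d=3$ at first.

*Step 1: angular modes.* For $\vartheta\in(0,\omega+\pi)$, the section of $Q$ at $\vartheta$ is an interval of length $\ell(\vartheta)=\min\{\vartheta,\pi,\omega+\pi-\vartheta\}/\omega$. So $\mathcal K^1$ consists of the functions $U(\rho,\vartheta)$ with
$$\|U\|_1^2=\iint\big(U_\rho^2+\rho^{-2}U_\vartheta^2+U^2\big)\,\ell(\vartheta)\,\rho\,\mathrm d\rho\,\mathrm d\vartheta<\infty.$$
Consider $-(\ell\Theta')'=\alpha^2\ell\Theta$ with natural boundary conditions. By Rellich's theorem on $Q$, there is an orthonormal basis $\{\Theta_n\}_{n\ge0}$ of $L^2(\ell\,\mathrm d\vartheta)$ consisting of eigenfunctions, with eigenvalues $\alpha_n^2$. On $(0,\pi)$, the equation is Bessel's equation of order zero, and its solutions of finite energy form a one-dimensional space. Thus, the eigenvalues are simple, $0=\alpha_0<\alpha_1<\alpha_2<\dots$.

Put $\alpha:=\alpha_1$. The variance of $\vartheta$ on $Q$ is $(\omega^2+\pi^2)/12$, so Rayleigh's principle gives
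$$\alpha^2\le\frac{12}{\omega^2+\pi^2}<\frac14.\tag{17}$$

*Step 2: behavior near the axis.* Let $p\in L^2(\Omega)$, and expand the solution of (15) as $\bar u=\sum_nf_n(\rho)\Theta_n(\vartheta)$. Then $f_n=\mathrm G_{\alpha_n}p_n$, where $p_n(\rho):=-\lambda^{-1}\int_Qp\,\Theta_n$, and $\mathrm G_\beta k$ denotes the variational solution of
$$-\rho^{-1}(\rho f')'+(\beta^2\rho^{-2}+1)f=k\quad\text{on }(0,1),\qquad f'(1)=0.$$
With $\|\cdot\|$ denoting the norm of $L^2(\rho\,\mathrm d\rho)$, Bessel's inequality gives $\sum_n\|p_n\|^2\le\lambda^{-2}\|p\|_0^2$.

For $0<\beta<1$, let $I_\beta$ and $K_\beta$ be the modified Bessel functions, and set $Z_\beta:=K_\beta-K_\beta'(1)I_\beta/I_\beta'(1)>0$. Then
$$(\mathrm G_\beta k)(\rho)=Z_\beta(\rho)\int_0^\rho I_\beta(t)k(t)\,t\,\mathrm dt+I_\beta(\rho)\int_\rho^1Z_\beta(t)k(t)\,t\,\mathrm dt.$$
One has $I_\beta(\rho)=c_\beta\rho^\beta(1+O(\rho^2))$ with $c_\beta>0$, and $Z_\beta(\rho)\le C\rho^{-\beta}$. The Cauchy-Schwarz inequality thus yields
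$$\Big|(\mathrm G_\beta k)(\rho)-c_\beta\rho^\beta\int_0^1Z_\beta(t)k(t)\,t\,\mathrm dt\Big|\le C\rho\|k\|.\tag{18}$$

Fix $\beta:=\min\{\alpha_2,3/4\}>\alpha$. For $n\ge2$, the nonnegative function $\mathrm G_\beta|p_n|$ is a supersolution of the problems for $\pm f_n$. The weak maximum principle and (18) give $|f_n|\le\mathrm G_\beta|p_n|\le C\rho^\beta\|p_n\|$, uniformly in $n$. Applying (18) with the index $\alpha$ to $f_1$, one arrives at
$$\bar u=f_0(\rho)+j(p)\rho^\alpha\Theta_1(\vartheta)+z,\qquad\|z(\cdot,\rho)\|_{L^2(Q)}\le C\rho^\beta\|p\|_0.\tag{19}$$
Here, $j(p):=c_\alpha\int_0^1Z_\alpha(t)p_1(t)\,t\,\mathrm dt$ is a continuous linear functional with $j(\Theta_1)\ne0$. From now on, let $\mathbf y_{\mathrm d}$ be such that $j(p)\ne0$.

*Step 3: a test function.* The locally bounded function $\Theta_1''+\alpha^2\Theta_1=-\ell'\Theta_1'/\ell$ vanishes on $(\pi,\omega)$, but not identically on $(0,\pi)$. So it is not constant, and there are $V\in C_0^\infty(Q)$ and $\eta\in C_0^\infty(1,2)$ with
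$$\int_QV=0,\quad\int_QV(\Theta_1''+\alpha^2\Theta_1)=1,\quad\int\eta(t)\,t\,\mathrm dt=0,\quad\int\eta(t)\,t^{\alpha-1}\mathrm dt=1.$$
For small $\varepsilon:=\gamma^{-1/2}$, set $v:=V(x_1,\vartheta)\eta(\rho/\varepsilon)\in C_0^\infty(\Omega)$. Then $\|v\|_0\le C\varepsilon$ and $\|v\|_1\le C$. With $\Delta':=\partial_2^2+\partial_3^2$, formula (2) and $\partial_1\bar u=0$ give
$$\bar r(v)=\lambda(\bar u,\Delta'v)_0+O(\varepsilon).$$
Insert (19). The term $f_0$ does not contribute because $\int_QV=0$. The term $z$ contributes $O(\varepsilon^\beta)$, because $|\Delta'v|\le C\varepsilon^{-2}$ and $v$ is supported in $\{\varepsilon<\rho<2\varepsilon\}$. Finally, $\Delta'(\rho^\alpha\Theta_1)=\rho^{\alpha-2}(\Theta_1''+\alpha^2\Theta_1)$. Hence,
$$\bar r(v)=\lambda j(p)\varepsilon^\alpha+O(\varepsilon^\beta).$$

The function $\tilde\eta(t):=t^{-1}\int_0^t\eta(\tau)\tau\,\mathrm d\tau$ belongs to $C_0^\infty(1,2)$, and $\partial_1^2v$ is the divergence of the field whose only component, in the direction of $\rho$, is $\varepsilon\,\partial_1^2V\,\tilde\eta(\rho/\varepsilon)$. Thus, $\|\partial_1^2v\|_\star\le C\varepsilon^2$. Now, (16) yields $\|e_\gamma\|_1\ge c\gamma^{-\alpha/2}$, and $\alpha/2\le\sqrt3/\omega$ by (17).

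For $d>3$, the average of $\bar u$ over $(x_4,\dots,x_d)$ solves the three-dimensional problem (15) with the averaged $p$. The same function $v$, taken to be independent of these variables, can be used. Estimate (16) remains valid for it, since only an integration by parts in $x_1$ is needed. □

### 7.3 A trapping field

The last example shows that the nontrapping condition in Theorem 6.1 cannot be replaced by the absence of zeros, even for smooth data.

**Example 7.3.** Let $\Omega$ be the annulus $1<\rho<2$ with polar coordinates $(\rho,\vartheta)$. Let $\mathbf C$ be the unit matrix, $\mathbf a=1$, $\mathbf d=0$, $\mathbf g=0$, and
$$\mathrm A=\partial_\vartheta+m(\rho)\partial_\rho,\qquad m(\rho):=e^{-1/(\rho-1)}.$$
The associated field is smooth and has no zero in $\overline\Omega$, but the inner circle is a closed orbit. Every element of $\mathcal K^1$ has the form $U(\vartheta-M(\rho))$ with $M'=1/m$. Its radial derivative $-U'/m$ is square integrable only if $U'=0$. Thus, $\mathcal K^1$ consists of the constants.

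Let $p$ be smooth and radial with mean zero, equal to one near $\rho=1$ and equal to zero near $\rho=2$. For $\mathbf y_{\mathrm d}:=\Delta p-p$, condition (15) shows that $\bar u=0$ is optimal with adjoint state $p$.

For small $\delta>0$, the function $v:=\max\{0,1-(\rho-1)/\delta\}$ satisfies $|\bar r(v)|\ge c\delta$ and $\|v\|_1\le C\delta^{-1/2}$. As $\mathrm Av$ is radial,
$$|(\mathrm Ae_\gamma,\mathrm Av)_0|=|(m\,\partial_\rho e_\gamma,m\,\partial_\rho v)_0|\le e^{-2/\delta}\|e_\gamma\|_1\|v\|_1.$$
With $\delta:=2/\ln\gamma$, equation (3) gives
$$\|u_\gamma-\bar u\|_{H^1(\Omega)}\ge c\,(\ln\gamma)^{-3/2}\qquad\text{for large }\gamma.$$
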